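# Uniformly Accurate Subspace Hashing in Time Nearly Linear in the Ambient Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace hashing replaces a subspace of $\mathbb R^n$ by a code that reflects its angles to other subspaces. To our knowledge, existing encoders that preserve these angles for all pairs at once need order $n^2$ operations or more, although a basis of a $d$-dimensional subspace has only $nd$ entries. This paper removes the quadratic cost, for orthonormal input and exact real arithmetic. With probability $0.9$, one randomly drawn encoder preserves all angular distances between subspaces of dimension at most $d$ up to a factor $1\pm\epsilon$, in $\tilde O(nd^2/\epsilon^2)$ operations. A second produces $O(nd/\epsilon^2)$ bits with additive error $\epsilon$ in $nd^{\bar\omega-1}(\log n/\epsilon)^{O(1)}$ operations, for any fixed $\bar\omega$ above the matrix multiplication exponent $\omega$. Conversely, every continuous, basis-independent algebraic encoder that separates distant subspaces yields a matrix multiplication algorithm. Such encoders can have cost almost linear in $nd$ for all $n\ge 2d$ if and only if $\omega=2$. We also construct, at any fixed accuracy, a linear restricted isometry for matrices of rank $n^{o(1)}$ that can be applied to a factored matrix in $O(n^{1.59})$ operations.

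**Keywords:** Nearest Subspace Search, Subspace Hashing, Restricted Isometry, Matrix Multiplication

## 1 Introduction

Image sets and video clips are often modeled by linear subspaces. Searching among them calls for codes that are short, faithful to a subspace distance and cheap to compute.

Basri et al. [6] represent a subspace by its $n\times n$ orthogonal projector. The BSS method of Ji et al. [15] applies sign random projections [10] to this matrix, at a cost of order $n^2$ per bit. Wang et al. [25] introduced random angular projection (RAP) to make the cost linear in $n$. RAP records the squared lengths of the projections of $m$ random vectors. Its guarantee holds for $m$ large enough, with no bound on $m$.

The required size depends on which subspaces must be served. For a collection of $N$ subspaces fixed in advance, tensor sketches [1] are fast, but their bounds need at least $\log^2N$ rank-one measurements. An encoder that also serves queries depending on earlier answers should be correct for all pairs at once. In effect $\log N$ is then $nd$, and the quadratic cost returns.

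The same obstacle appears in low-rank matrix recovery. Gaussian maps [9, 20], Pauli measurements [17] and fast Johnson–Lindenstrauss maps [16] are near-isometries on all low-rank matrices. The known ways to apply them take order $n^2$ operations even for a factored rank-one input. Rank-one measurements fail to be a restricted isometry when there are few of them [8]. Delogne and Jacques [11] use bounded functions of such measurements to approximate kernels on the Grassmannian.

In this paper we show that accuracy for all pairs is compatible with cost nearly linear in $n$. We write a rank-one measurement as an inner product of two vectors and clip the two vectors, rather than their product. This gives relative error at every distance scale (Theorem 1). For fixed accuracy it costs as much as Gram–Schmidt orthonormalization, up to logarithms. A block version gives additive error through fast matrix multiplication, and leads to short binary codes (Theorems 2 and 4). For small $d$ we also get below $n^2$ with a linear map (Theorem 3). Finally, matrix multiplication is unavoidable for continuous, basis-independent algebraic encoders (Theorem 5). All proofs are in the supplementary material after the references.

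## 2 Clipped Angular Projection

Throughout, $n\ge3$, $1\le d\le n$ and $0<\epsilon\le1/2$. Let $\mathcal G$ be the set of nonzero subspaces of $\mathbb R^n$ of dimension at most $d$. A subspace $S$ of dimension $d_S$ is given by an orthonormal basis, padded with zero columns to a matrix $U\in\mathbb R^{n\times d}$. Its projector is $\Pi_S=UU^\top$.

Cost means the number of real arithmetic operations and comparisons. The notation $\tilde O$ hides powers of $\log(n/\epsilon)$, and $C,c$ are positive absolute constants that may change between uses. We fix $\bar\omega>\omega$; one may take $\bar\omega=2.372$ [3]. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices.

### 2.1 Angular Distance

**Definition 1 (Angular Distance [15, 25]).** For $S,T\in\mathcal G$, let
$$\xi_{S,T}=\arccos\frac{\operatorname{tr}(\Pi_S\Pi_T)}{\sqrt{d_Sd_T}},\qquad \operatorname{dist}(S,T)=\frac{\xi_{S,T}}{\pi}.$$

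Thus $\xi_{S,T}$ is the angle between the two projectors. The following version of a known argument [8] shows why the projection step of RAP has to change.

**Example 1.** Take any unit vectors $v_1,\dots,v_m$, and let $z(S)_i=v_i^\top\Pi_Sv_i+\alpha_0d$ on subspaces of dimension $d<n$. For any orthonormal $x,y$ there are $S,T$ with $\Pi_S-\Pi_T=xx^\top-yy^\top$. If $x=v_1$, then $\|z(S)-z(T)\|^2\ge1$. For random $x,y$, its mean is $4m/(n(n+2))$. Hence $z$ has Euclidean distortion at least $n/(2\sqrt m)$, and bounded distortion forces $m=\Omega(n^2)$.

### 2.2 Row Clipping

We first spread every vector over many coordinates, in the spirit of [2, 14].

**Definition 2 (Hadamard Frame).** Let $m\ge2n$ be a power of two. Let $A\in\{\pm1\}^{m\times n}$ consist of $n$ distinct random columns of the $m\times m$ Walsh–Hadamard matrix. Its rows are $a_1,\dots,a_m$.

We have $A^\top A=mI$, and $Ax$ costs $O(m\log m)$ operations.

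**Lemma 1.** *Let $K=C\log^4m$. With probability at least $0.99$, every matrix $W$ with $n$ rows and every $I\subset[m]$ satisfy*
$$\sum_{i\in I}\|W^\top a_i\|^2\le K(n+|I|)\,\|W\|_F^2.\tag{1}$$
*In particular, the heavy set $\mathcal I(W)=\{i:\|W^\top a_i\|^2>2K\|W\|_F^2\}$ has at most $n$ elements.*

**Definition 3 (Row-Clipped Projection).** Put $R^2=2Kd$ and $\operatorname{clip}(y)=y\min\{1,R^2/\|y\|^2\}$. Draw $m$ independent uniform pairs $e=(i,j)\in[m]^2$, called edges, and set
$$\Phi(S)_e=m^{-1/2}\,\big\langle\operatorname{clip}(U^\top a_i),\operatorname{clip}(U^\top a_j)\big\rangle .$$

The clipping factor depends on $\|U^\top a_i\|^2$, which is the $\alpha$ function of [25] up to scale. So $\Phi(S)$ does not depend on the basis.

**Theorem 1.** *For some $m=\tilde O(nd/\epsilon^2)$, with probability at least $0.9$, all $S,T\in\mathcal G$ and all real $\lambda,\mu$ satisfy*
$$\|\lambda\Phi(S)+\mu\Phi(T)\|^2=(1\pm\epsilon)\,\|\lambda\Pi_S+\mu\Pi_T\|_F^2.\tag{2}$$
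*In particular, the angle between $\Phi(S)$ and $\Phi(T)$ is $(1\pm2\epsilon)\xi_{S,T}$. Computing $\Phi(S)$ costs $\tilde O(nd^2/\epsilon^2)$ operations.*

The subspaces may be arbitrarily close and may have different dimensions. A continuous injective encoder needs at least $d(n-d)$ coordinates. So for fixed $\epsilon$ and $d\le n/2$, the output size is optimal up to logarithms.

### 2.3 Block Clipping

For additive error we can work with $d\times d$ blocks instead of rows. Let $k$ be the least power of two with $kd\ge n$. Pad $U$ with zero rows and split it into blocks $U_1,\dots,U_k$.

**Definition 4 (Block-Clipped Projection).** Let $H$ be the $k\times k$ Walsh–Hadamard matrix. Let $G_{\rho u}$, for $\rho\le L$ and $u\le k$, be independent standard Gaussian $d\times d$ matrices. For each of the $J=Lk$ indices $j=(\rho,v)$, put
$$Y_j(U)=d^{-1/2}\sum_uH_{vu}G_{\rho u}U_u,\qquad X_j=Y_j\big(I+Y_j^\top Y_j/R^2\big)^{-1}.$$
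Given a $D$-regular multigraph on these indices, let $\Psi(S)$ list the matrices $(JD)^{-1/2}X_iX_j^\top$ over its $JD$ directed edges.

A change of basis multiplies every $X_j$ on the right by the same orthogonal matrix, so $\Psi(S)$ is well defined.

**Theorem 2.** *There are parameters $L,R,D\le(\log n/\epsilon)^{O(1)}$ and a graph such that, with probability at least $0.95$, all $S,T\in\mathcal G$ satisfy*
$$\big|\langle\Psi(S),\Psi(T)\rangle-\operatorname{tr}(\Pi_S\Pi_T)\big|\le\epsilon\sqrt{d_Sd_T}.\tag{3}$$
*Computing $\Psi(S)$ costs $nd^{\bar\omega-1}(\log n/\epsilon)^{O(1)}$ operations.*

### 2.4 Projection without Clipping

Clipping is nonlinear in the projector, whereas matrix recovery calls for linear maps. For small $d$, even these can be subquadratic. We reshape each vector into a matrix with sides about $n^{2/3}$ and multiply the matrices. This side length comes from the almost Euclidean sections of the Schatten 4-norm [5].

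**Theorem 3.** *There is a random linear map $\mathcal A$ from $\mathbb R^{n\times n}$ to a space of dimension $\tilde O(nd/\epsilon^2)$ such that, with probability at least $0.9$,*
$$\|\mathcal A(Z)\|^2=(1\pm\epsilon)\|Z\|_F^2\quad\text{for all }Z\text{ of rank at most }2d.$$
*Given any $U,V\in\mathbb R^{n\times 2d}$, computing $\mathcal A(UV^\top)$ costs $n^{2\bar\omega/3}(d\log n/\epsilon)^{O(1)}$ operations.*

The cost is $O(n^{1.59})$ when $d/\epsilon=n^{o(1)}$.

## 3 Uniform Subspace Hashing

Dense sign projections applied to $\Psi(S)$ would bring back the quadratic cost. We use sparse ones, with an analysis that follows [18, 19].

**Definition 5 (Sparse Sign Projection).** Given a Hadamard frame for $\mathbb R^p$ and an integer $t$, let $r=t^{-1/2}\sum_{h\le t}g_ha_{i_h}$, with independent standard Gaussians $g_h$ and uniform indices $i_h$. The $b$-bit code of $x\in\mathbb R^p$ lists $\operatorname{sgn}\langle r,x\rangle$ for $b$ independent copies of $r$ that share the frame.

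Let $\mathcal H(S)$ be the code of $\Psi(S)$, and let $d_H$ be the fraction of bits in which two codes differ.

**Theorem 4.** *There are parameters with $b=O(nd/\epsilon^2)$ such that, with probability at least $0.9$,*
$$\big|d_H(\mathcal H(S),\mathcal H(T))-\operatorname{dist}(S,T)\big|\le\epsilon\quad\text{for all }S,T\in\mathcal G.$$
*Computing the whole code costs $nd^{\bar\omega-1}(\log n/\epsilon)^{O(1)}$ operations.*

Once a good code has been drawn, a random bit of it is a $(\delta,\delta',1-\delta-\epsilon,1-\delta'+\epsilon)$-sensitive hash on all of $\mathcal G$. For $d\le n/2$ there are $e^{cnd}$ subspaces at mutual distance at least $c$ [23]. So for small fixed $\epsilon$ the code length is optimal up to a constant.

**Table 1.** Encoders accurate for all pairs, with $\epsilon$ fixed.

| Method | Error | Output size | Encoding cost |
|---|---|---|---|
| BSS [15] | additive | $O(nd)$ bits | $O(n^3d)$ |
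| Projector and fast JL [16] | relative | $\tilde O(nd)$ reals | at least $n^2$ |
| RAP projection [25] | relative | needs $m=\Omega(n^2)$ reals | $O(dmn)$ |
| Theorem 1 | relative | $\tilde O(nd)$ reals | $\tilde O(nd^2)$ |
| Theorem 3 (linear) | relative | $\tilde O(nd)$ reals | $\tilde O(n^{2\bar\omega/3})\,d^{O(1)}$ |
| Theorem 4 | additive | $O(nd)$ bits | $\tilde O(nd^{\bar\omega-1})$ |

## 4 Lower Bound

It is natural to ask whether the cost can be reduced to the input size $nd$. Let $\mathsf R(n,d,d)$ be the real tensor rank of multiplying an $n\times d$ matrix by a $d\times d$ matrix [7].

**Definition 6 (Algebraic Encoder).** An algebraic encoder is a finite computation tree with real constants, the four arithmetic operations and sign tests. On every orthonormal basis of a $d$-dimensional subspace $S$, it outputs a vector $F(S)\in\mathbb R^p$ that depends only on $S$ and is continuous in $S$.

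Both $\Phi$ and $\Psi$ are of this kind, as is the projection step of RAP.

**Theorem 5.** *There is an absolute $c_0>0$ with the following property. Let $2\le d\le n/2$, and let $F$ be an algebraic encoder with $F(S)\ne F(T)$ whenever $\operatorname{dist}(S,T)\ge c_0$. Then on some input $F$ performs at least $c\,\mathsf R(n,d,d)/\log n$ multiplications and divisions.*

**Corollary 1.** *Fix a sufficiently small $\epsilon$. Then $\omega=2$ if and only if, for every $\gamma>0$, algebraic encoders satisfying (3) exist for all $n\ge2d$ with cost $O((nd)^{1+\gamma})$.*

One direction is Theorem 2. For the other, (3) implies the separation hypothesis of Theorem 5, and we take $n=2d$.

## 5 Conclusions

Clipping makes angular projections accurate for all subspaces at once, at a cost nearly linear in the ambient dimension. The results concern exact arithmetic, and we have not optimized logarithms or run experiments.

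Some gaps remain. Theorems 2 and 5 agree in the exponent when $\omega=2$ or $n=d^{1+o(1)}$, but need not agree otherwise. Theorem 5 does not cover discontinuous encoders, such as one that outputs only bits. We also do not know whether relative error can be achieved at the cost of Theorem 2.

## Supplementary Material

We use textbook Gaussian and empirical process inequalities by name. Where a proof gives error $O(\epsilon)$, we rescale $\epsilon$. After Section A, every Hadamard frame is assumed to satisfy (1).

### A. Proof of Lemma 1

Let $F$ consist of $q$ independent uniform rows of the Hadamard matrix. By [21] and [12, Chapter 12], with probability at least $0.999$ we have $\|Fz\|^2\le2q\|z\|^2$ for all $z$ with at most $s=\max\{1,\lfloor q/(C\log^4m)\rfloor\}$ nonzero entries.

Take $q=1000n$. Seeing $n$ distinct rows takes at most $2n$ draws in expectation, so they occur in $F$ with probability at least $0.998$. The first $n$ distinct rows are distributed as $A^\top$. Splitting $I$ into groups of size at most $s$, we see that the rows of $A$ indexed by $I$ form a matrix of squared norm at most $2q(1+|I|/s)\le K(n+|I|)$. This gives (1). Applying (1) to $I=\mathcal I(W)$ gives $2|I|\le n+|I|$. ∎

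### B. Proof of Theorem 1

Put $\ell=\log m$. For an $n\times n$ matrix $Z$, define
$$f_Z(i,j)=a_i^\top Za_j,\qquad \Gamma(Z)=\{(i,j):|f_Z(i,j)|>2K\|Z\|_F\}.$$

**Step 1: one random edge.** We have $\mathbf Ef_Z^2=\|Z\|_F^2$. If $(i,j)\in\Gamma(Z)$, then $i\in\mathcal I(Z)$ or $j\in\mathcal I(Z^\top a_i)$. Lemma 1, applied to each case, gives
$$\Pr[\Gamma(Z)]\le\frac{2n}m,\qquad \mathbf E\big[f_Z^2\,1_{\Gamma(Z)}\big]\le\frac{4Kn}m\|Z\|_F^2.\tag{4}$$

**Step 2: the sample.** With probability at least $0.95$, the following hold.

- (a) Each index lies in at most $C\ell$ edges.
- (b) For all $Z$ of rank at most $2d$ and all $u\ge0$, the fraction of edges with $f_Z^2>u$ is within $C\sqrt{nd\ell/m}$ of $\Pr[f_Z^2>u]$.
- (c) For all $r\ge1$ and all $Z$ of rank at most $r$, at most $Cnr\ell$ edges lie in $\Gamma(Z)$.

Part (a) is a Chernoff bound. By Warren's theorem [26], $N$ polynomials $p_h$ of degree at most four in $v$ variables produce at most $(CN)^v$ sets $\{h:p_h(x)>0\}$. We take the entries of two factors of $Z$, and $u$, as variables.

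In (b) this leaves $e^{Cnd\ell}$ subsets of $[m]^2$, and Hoeffding's inequality with a union bound applies. In (c) it leaves $e^{Cnr\ell}$ subsets. By (4), each contains at most $2n$ edges in expectation, so it contains $x\ge12n$ or more with probability at most $2^{-x}$. A union bound over the sets and over $r$ proves (c).

**Step 3: isometry away from a few indices.** Let $\|Z\|_F=1$ and $\operatorname{rank}Z\le2d$. The singular value decomposition gives $Z=W_1W_2^\top$ with $\|W_1\|_F^2=\|W_2\|_F^2\le\sqrt{2d}$. Let $I\supset\mathcal I(W_1)\cup\mathcal I(W_2)$ have at most $4n$ elements, and let $E_I$ be the set of edges touching $I$. By (a), $|E_I|\le Cn\ell$. We claim
$$\Big|\frac1m\sum_{e\notin E_I}f_Z(e)^2-1\Big|\le CK^2\Big(\sqrt{\frac{nd\ell}m}+\frac{nd\ell^2}m\Big).\tag{5}$$

Integrate (b) over $0\le u\le64K^2$ and use (4) and the bound on $|E_I|$. This proves (5) with $f_Z^2$ replaced by $\min\{f_Z^2,64K^2\}$. It remains to bound the contribution of larger values.

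For $e=(i,j)\notin E_I$ we have
$$|f_Z(e)|\le\|W_1^\top a_i\|\,\|W_2^\top a_j\|\le2K\sqrt{2d}.$$
Fix $8K\le t\le2K\sqrt{2d}$, and let $N_t$ count the edges outside $E_I$ with $|f_Z|>t$. We trade this margin for a lower rank, as in [4]. Put $r=\lceil C_1K^2d/t^2\rceil$ and
$$Z'=r^{-1}W_1GG^\top W_2^\top,$$
where $G$ is standard Gaussian with $r$ columns.

The variable $r^{-1}x^\top GG^\top y$ has mean $\langle x,y\rangle$ and variance at most $2\|x\|^2\|y\|^2/r$. Hence, for each counted edge,
$$\mathbf E|f_{Z'}(e)-f_Z(e)|^2\le\frac{16K^2d}r,\qquad \mathbf E\|Z'-Z\|_F^2\le\frac{4d}r.$$
For a large constant $C_1$, with probability at least $1/2$ we have both $|f_{Z'}(e)|>t/2$ and $\|Z'\|_F\le1+t/(8K)\le t/(4K)$. In that case $e\in\Gamma(Z')$.

Property (c) holds for every outcome of $Z'$. Taking expectations gives $N_t/2\le Cnr\ell$, so $t^2N_t\le CK^2nd\ell$. Summing over the $O(\ell)$ dyadic values of $t$ proves (5).

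**Step 4: the remaining edges.** Assume $d_S\le d_T$. Choose bases $U,V$ of $S,T$ made of principal vectors, and put $\Delta=V-U$. If $\theta_h$ are the principal angles, then
$$\|\Delta\|_F^2=2\sum_h(1-\cos\theta_h)+d_T-d_S\le2\sum_h\sin^2\theta_h+d_T-d_S=\|\Pi_T-\Pi_S\|_F^2.$$

Write $Z=\lambda\Pi_S+\mu\Pi_T=(\lambda+\mu)\Pi_S+\mu(\Pi_T-\Pi_S)$. The case $Z=0$ is trivial, so assume $\|Z\|_F=1$. The number $|\langle\Pi_S,\Pi_T-\Pi_S\rangle|=\sum_h\sin^2\theta_h$ is at most $\|\Pi_S\|_F^2$ and at most $\frac12\|\Pi_T-\Pi_S\|_F^2$. So the cosine between the two summands is at most $1/\sqrt2$ in absolute value, and
$$(\lambda+\mu)^2\|U\|_F^2+\mu^2\|\Delta\|_F^2\le4.\tag{6}$$

Let $g_e=\sqrt m\,(\lambda\Phi(S)_e+\mu\Phi(T)_e)$, and take
$$I=\mathcal I(U)\cup\mathcal I(V)\cup\mathcal I(W_1)\cup\mathcal I(W_2).$$
Outside $E_I$ nothing is clipped, so $g_e=f_Z(e)$.

The map $\operatorname{clip}$ is the identity on the ball of radius $R$ and inversion outside it. It is therefore 1-Lipschitz and bounded by $R$. For every edge this gives
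$$|g_e|\le R|\lambda+\mu|\,\|U^\top a_i\|+R|\mu|\big(\|\Delta^\top a_i\|+\|\Delta^\top a_j\|\big).$$
The edges of $E_I$ have at most $Cn\ell$ endpoints, each used at most $C\ell$ times. By (1) and (6),
$$\sum_{e\in E_I}g_e^2\le CR^2Kn\ell^2\le CK^2nd\ell^2.$$
Together with (5), this proves (2) once $m\ge CK^4\ell^2nd/\epsilon^2$.

A linear map of a plane changes angles by at most the ratio of its singular values, which gives the statement on angles. The cost is that of $d$ Hadamard transforms and $O(md)$ further operations. ∎

### C. Proof of Theorem 2

Put $\ell=\log(n/\epsilon)$ and $L=\lceil C\ell^2/\epsilon^2\rceil$. For $W\in\mathbb R^{kd\times d}$, stack the matrices $J^{-1/2}Y_j(W)$ into $\mathbf Y(W)$. Orthogonality of $H$ gives
$$\mathbf Y(W)^\top\mathbf Y(W')=W^\top\Sigma W',$$
where $\Sigma$ is block diagonal with blocks $(Ld)^{-1}\sum_\rho G_{\rho u}^\top G_{\rho u}$. By the standard bounds on Gaussian singular values, $\|\Sigma-I\|\le\epsilon$ with probability at least $0.99$.

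Let $\delta_\tau(W)$ be the root mean square over $j$ of the Frobenius distance from $Y_j(W)$ to $\{Y:\|Y\|\le\tau\}$. Then
$$\delta_{\tau+\tau'}(W+W')\le\delta_\tau(W)+\delta_{\tau'}(W'),\qquad \delta_0(W)\le2\|W\|_F.\tag{7}$$

**Step 1: one scale.** Choose $h_0=O(\ell)$ with $2^{-h_0}\sqrt{kd}\le\epsilon$. Put $\eta=\epsilon/h_0$ and $\tau=C\sqrt\ell$. For $0\le h<h_0$ and $r\ge1$, let $\mathcal W(h,r)$ consist of all $W$ with
$$\|W\|\le1,\qquad \max_u\|W_u\|\le2^{-h},\qquad \sum_u\operatorname{rank}W_u\le r.$$
Such a matrix is a sum of $r$ rank-one terms, each inside one block. Rounding the two vectors of each term shows that this class has a Frobenius $\eta$-net of size $e^{Crd\ell}$.

Fix $W$ in the class. Each $Y_j(W)$ has the law of $d^{-1/2}G(W^\top W)^{1/2}$, with $G$ standard Gaussian of size $d\times d$. Hence
$$\mathbf E\,\delta_\tau(W)^2\le\mathbf E(\|G\|-\tau\sqrt d)_+^2\le\eta^2.$$
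Also $\|\mathbf Y(W)\|_F^2=(Ld)^{-1}\sum_{\rho,u}\|G_{\rho u}W_u\|_F^2$. So $\delta_\tau(W)$ is $2^{-h}/\sqrt{Ld}$-Lipschitz as a function of the Gaussian entries.

Apply Gaussian concentration and a union bound over all the nets, then extend by (7). With probability at least $0.99$,
$$\delta_\tau(W)\le3\eta+C2^{-h}\sqrt{r\ell/L}\quad\text{for all }h,r\text{ and }W\in\mathcal W(h,r).\tag{8}$$

**Step 2: all scales.** Let $U$ be a padded basis. In each block $U_u$, keep the singular components with values in $(2^{-h-1},2^{-h}]$, and call the result $W^{(h)}$. It equals a block diagonal projector times $U$, so its norm is at most one. Its total block rank $r_h$ satisfies $2^{-h}\sqrt{r_h}\le2\|W^{(h)}\|_F$.

The pieces are Frobenius orthogonal, and $\|U-\sum_{h<h_0}W^{(h)}\|_F\le\epsilon$. Put $\tau_1=h_0\tau$. By (7), (8) and Cauchy–Schwarz,
$$\delta_{\tau_1}(U)\le5\epsilon+C\sqrt{h_0\ell/L}\,\|U\|_F\le C\epsilon\sqrt{d_S}.$$

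Take $R^2=\tau_1^2/\epsilon$. Passing from $Y_j$ to $X_j$ lowers a singular value $\sigma$ by
$$\frac{\sigma^3}{R^2+\sigma^2}\le4\epsilon\sigma+2(\sigma-\tau_1)_+.$$
Let $\mathbf X$ be the stack of the matrices $J^{-1/2}X_j$. Then $\|\mathbf X-\mathbf Y\|_F\le C\epsilon\sqrt{d_S}$. Since $X_j^\top X_j\preceq Y_j^\top Y_j$, we also have $\|\mathbf X\|\le\|\mathbf Y\|\le2$. Therefore
$$\|\mathbf X\mathbf X^\top-\mathbf Y\mathbf Y^\top\|_F\le C\epsilon\sqrt{d_S}.\tag{9}$$

**Step 3: the graph.** Use primes for the subspace $T$. Put $B_j=X_j^\top X_j'$, with average $\bar B$. By (9),
$$\|\bar B\|_F^2=\langle\mathbf X\mathbf X^\top,\mathbf X'\mathbf X'^\top\rangle=\operatorname{tr}(\Sigma\Pi_S\Sigma\Pi_T)\pm C\epsilon\sqrt{d_Sd_T}.$$
Replacing $\Sigma$ by $I$ adds an error of the same order.

Choose a graph whose nontrivial normalized eigenvalues are at most $\epsilon/R^2$ in absolute value. A power of a constant-degree expander achieves this with $D=(R/\epsilon)^{O(1)}$. The inner product $\langle\Psi(S),\Psi(T)\rangle$ is the average of $\langle B_i,B_j\rangle$ over the edges. Applying the spectral bound to each entry, and using $\|X_j\|,\|X'_j\|\le R/2$, we get
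$$\big|\langle\Psi(S),\Psi(T)\rangle-\|\bar B\|_F^2\big|\le\frac{\epsilon}{R^2J}\sum_j\|B_j\|_F^2\le\epsilon\min\{d_S,d_T\}.$$
This proves (3).

The computation uses $Ld^2$ Hadamard transforms of length $k$, $O(JD)$ products of $d\times d$ matrices and $J$ inversions of positive definite matrices. Each product or inversion costs $O(d^{\bar\omega})$ [7]. ∎

### D. Proof of Theorem 3

Put $\eta=c(\epsilon/d)^2$ and $q=\lceil n^{2/3}\rceil$. Choose $s=\tilde O(q/\eta^2)$ and a frame size $sq\le m\le2sq$ such that $s\ge CK^2q/\eta^2$. Define an $s\times q$ matrix, linear in $x$, by
$$X(x)_{ij}=\zeta_{ij}\langle a_{u(i,j)},x\rangle,$$
with independent uniform signs $\zeta_{ij}$ and indices $u(i,j)$. With probability at least $0.99$, no index is used more than $C\log m$ times.

For an orthonormal pair $W=(x,x')$, let $\mathbf X=[X(x)\;X(x')]$. We claim that, with probability at least $0.95$, every such pair satisfies
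$$\|s^{-1}\mathbf X^\top\mathbf X-I\|_F^2\le C\eta q.\tag{10}$$

Fix $W$, and obtain $\mathbf X_0$ by zeroing the positions with $u(i,j)\in\mathcal I(W)$. By (1) and the multiplicity bound, $\|\mathbf X-\mathbf X_0\|_F^2\le CKn\log m$.

The matrix $\mathbf X_0$ consists of independent symmetric 2-vectors of length at most $2\sqrt K$. Their covariance is within $4Kn/m$ of the identity. Summing variances over entries gives
$$\mathbf E\|s^{-1}\mathbf X_0^\top\mathbf X_0-I\|_F^2\le CK^2q\big(q/s+n^2/m^2\big)\le\eta^2q/4.$$
So the Schatten norm $\|\mathbf X_0\|_4$ has median $(1\pm\eta)(2qs^2)^{1/4}$, and $\|\mathbf X_0\|_F$ has median $(1\pm\eta)(2qs)^{1/2}$.

Both norms are convex and 1-Lipschitz in the Frobenius norm. By Talagrand's convex distance inequality [24], each deviates from its median by $t$ with probability at most $4e^{-ct^2/K}$. Take $t=C\sqrt{Kn\log m}$, which is at most $\eta(qs^2)^{1/4}$. This permits a union bound over an $m^{-3}$-net of pairs $W$. The map $W\mapsto\mathbf X$ is $\sqrt{sqn}$-Lipschitz, so both estimates hold for every $\mathbf X$ with relative error $C\eta$. The left side of (10) equals
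$$s^{-2}\|\mathbf X\|_4^4-2s^{-1}\|\mathbf X\|_F^2+2q,$$
and the claim follows.

Define a linear map by $\mathcal A_0(xy^\top)=(s^2q)^{-1/2}X(x)X(y)^\top$. Let $Z=\sum_h\sigma_hx_hy_h^\top$ be a singular value decomposition. By (10),
$$\langle\mathcal A_0(x_hy_h^\top),\mathcal A_0(x_ly_l^\top)\rangle=\frac{\langle X(x_h)^\top X(x_l),\,X(y_h)^\top X(y_l)\rangle}{s^2q}=1_{h=l}\pm C\sqrt\eta.$$
So $\|\mathcal A_0(Z)\|_F^2$ differs from $\|Z\|_F^2$ by at most $C\sqrt\eta\,(\sum_h\sigma_h)^2\le\epsilon\|Z\|_F^2$. Evaluating $\mathcal A_0$ on factors costs $O(ds^{\bar\omega})$.

It remains to shorten the output. The matrices of rank at most $2d$ and unit Frobenius norm have an $\epsilon$-net of size $(C/\epsilon)^{Cnd}$. A linear map with error $O(\epsilon)$ on this net has error $O(\epsilon)$ on all of them [9]. The map of [16] preserves the norms of the images of the net within $1\pm\epsilon$, using $\tilde O(nd/\epsilon^2)$ coordinates and $\tilde O(s^2)$ operations. Let $\mathcal A$ be the composition. ∎

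### E. Proof of Theorem 4

**Lemma 2.** *Let $\nu\ge1$, and let $\mathcal X$ be a set of unit vectors in $\mathbb R^p$ with $u$-nets of size at most $(2/u)^\nu$ for all $0<u\le1$. A sparse sign projection with $b=\lceil\nu/\epsilon^2\rceil$ bits approximates angle$/\pi$ on $\mathcal X\times\mathcal X$ with expected maximum error $O(\epsilon)$. Its cost is $(p+b)/\epsilon^2$ up to logarithmic factors.*

*Proof.* Take the least admissible frame size $m\ge Kp/\epsilon$, and put $t=\lceil K^2/\epsilon^2+m\log m/b\rceil$. The cost is $O(m\log m+bt)$.

Let $W\in\mathbb R^{p\times2}$ have orthonormal columns. Given the indices, $W^\top r$ is Gaussian with covariance $\Sigma=t^{-1}\sum_hW^\top a_{i_h}a_{i_h}^\top W$. Treating indices outside and inside $\mathcal I(W)$ separately gives
$$\mathbf E\|\Sigma-I\|_F\le CK/\sqrt t+CKp/m\le C\epsilon.$$
So every two-dimensional marginal of $r$ is within $C\epsilon$ of the standard Gaussian in total variation. Hence $r$ separates $x,y$ with probability $\angle(x,y)/\pi\pm C\epsilon$, and $\Pr[|\langle r,x\rangle|\le\epsilon]\le C\epsilon$.

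For $0\le i\le q=\lceil2\log_2(1/\epsilon)\rceil$, let $x_i$ be a nearest point to $x$ in a $2^{-i}$-net. The separation indicators of $(x_i,y_i)$ and $(x_{i-1},y_{i-1})$ differ with probability at most $C(2^{-i}+\epsilon)$. There are $e^{Ci\nu}$ such quadruples. By Bernstein's inequality, the expected maximum deviation of the Hamming distance from its mean, over pairs $(x_q,y_q)$, is at most
$$C\sqrt{\nu/b}+C\sum_{i=1}^q\Big(\sqrt{(2^{-i}+\epsilon)\,i\nu/b}+i\nu/b\Big)\le C\epsilon.$$

If $r$ separates $x$ from $x_q$, then $|\langle r,x_q\rangle|\le\epsilon$ or $|\langle r,x-x_q\rangle|\ge\epsilon$. By Bernstein's inequality on the last net, the first event accounts for an expected maximum fraction $C\epsilon$ of the bits.

For the second event, let $\mathcal V=\{x-x_q:x\in\mathcal X\}$, which has radius at most $\epsilon^2$. Symmetrization and contraction give
$$\mathbf E\sup_{v\in\mathcal V}\frac1b\sum_{l\le b}|\langle r_l,v\rangle|\le\epsilon^2+\frac2b\,\mathbf E\sup_{v\in\mathcal V}\Big\langle\sum_lr_l,v\Big\rangle.\tag{11}$$
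Given the indices, $\sum_lr_l$ is Gaussian with covariance at most $(\mu m/t)I$, where $\mu$ is the largest multiplicity of an index. Since $bt\ge m\log m$, we have $\mathbf E\mu\le Cbt/m$. Dudley's inequality now bounds the last term of (11) by $C\epsilon^2\sqrt{q\nu/b}\le C\epsilon^2$. Dividing by $\epsilon$ shows that the second event also accounts for an expected maximum fraction $C\epsilon$. ∎

Put $\beta=\epsilon/\log n$, and apply Theorem 2 with accuracy $\beta^2$. Let $\mathcal X$ be the set of vectors $\Psi(S)/\|\Psi(S)\|$. Their angles equal $\xi_{S,T}\pm C\beta$, and their dimension is $p=nd\,\beta^{-O(1)}$.

By a volume bound in each dimension, $\mathcal G$ has a set of $(C/u)^{nd}$ elements that approximates every $S$ by a subspace of the same dimension with $\|U-U'\|_F\le u\sqrt{d_S}$. For $u\ge\beta$, the angle estimate shows that its image is a $Cu$-net of $\mathcal X$.

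For smaller $u$, differentiation shows that $Y\mapsto Y(I+Y^\top Y/R^2)^{-1}$ is 3-Lipschitz in the Frobenius norm. Hence $\|\Psi(S)-\Psi(S')\|\le CR\|U-U'\|_F$. Here $R\le\beta^{-C}\le u^{-C}$, so a net at scale $u^{C'}$ suffices.

Thus $\mathcal X$ satisfies Lemma 2 with $\nu=O(nd)$. Markov's inequality and a rescaling of $\epsilon$ finish the proof. ∎

### F. Proof of Theorem 5

Put $N=(n-d)d$. The image of $F$ is a compact semialgebraic set. Let $\kappa$ be its dimension. Since $F$ is continuous and nonconstant, $\kappa\ge1$.

**Step 1: $\kappa\ge cN$.** The image can be triangulated, so it embeds continuously in $\mathbb R^k$ with $k=2\kappa+1$. Suppose that $k\le c_1N$ for a small constant $c_1$.

For $G\in\mathbb R^{(n-d)\times d}$, let $B(G)$ be the Frobenius-nearest matrix of operator norm at most one to $G/(C\sqrt n)$. This map is $1/(C\sqrt n)$-Lipschitz. Evaluating $F$ on the graph of $B(G)$ gives a continuous map $\mathbb R^N\to\mathbb R^k$.

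Gromov's Gaussian waist theorem [13] says that every such map has a fiber whose $\rho$-neighborhoods have standard Gaussian measure at least that of the centered $\rho$-ball in $\mathbb R^k$. For $\rho=2\sqrt k$, this measure is at least $3/4$.

Two independent Gaussian matrices both lie in this neighborhood with probability at least $9/16$. With probability above $1/2$, both have operator norm at most $C\sqrt n$ and their Frobenius distance is at least $c\sqrt N$. These events intersect. So $F$ takes the same value on the graphs of two contractions $B,B'$ with
$$\|B-B'\|_F\ge\frac{c\sqrt N-4\sqrt k}{C\sqrt n}\ge c'\sqrt d.$$
The projectors onto these graphs satisfy
$$B-B'=\begin{pmatrix}-B'&I\end{pmatrix}(\Pi-\Pi')\begin{pmatrix}I\\B\end{pmatrix},$$
so $\|\Pi-\Pi'\|_F\ge c'\sqrt d/2$. Their angular distance is therefore at least an absolute constant, which we take as $c_0$. This contradicts the hypothesis. Hence $3\kappa\ge k>c_1N$.

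**Step 2: a bilinear map of low rank.** The leaves of the tree partition the manifold of orthonormal bases into finitely many semialgebraic sets, whose interiors have dense union. By continuity, the image of this union is dense in the image of $F$, and so has dimension $\kappa$. Thus there is a basis $U_0$ near which the tree follows a single path, and at which the differential of $F$ has rank $\kappa$.

Let $t$ count the multiplications and divisions on this path, ignoring multiplications by constants. Linear operations are then free, so we may rotate coordinates to make $U_0=\binom I0$.

Let $\Lambda$ be the differential of $F$ at this subspace in graph coordinates. It has rank $\kappa$. For small $B\in\mathbb R^{(n-d)\times d}$ and small antisymmetric $\Omega\in\mathbb R^{d\times d}$, consider the orthonormal basis
$$U(B,\Omega)=\begin{pmatrix}e^{\Omega}(I-B^\top B)^{1/2}\\ B\end{pmatrix}.$$
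It spans the graph of $B(I-B^\top B)^{-1/2}e^{-\Omega}$.

Call the part of a Taylor series that is bilinear in $B$ and $\Omega$ its mixed term. The inputs have mixed term zero, while the output has mixed term $-\Lambda(B\Omega)$.

We now argue as Strassen does in [22]. The mixed term of a product or quotient is a linear combination of the mixed terms of its operands, plus at most three products of a linear form in $B$ and a linear form in $\Omega$. By induction along the path, $(B,\Omega)\mapsto\Lambda(B\Omega)$ has tensor rank at most $3t$.

**Step 3: recovering the whole product.** For orthogonal $O_1,O_2$,
$$\Lambda(O_1B\Omega O_2)=\Lambda\big((O_1BO_2)(O_2^\top\Omega O_2)\big),$$
so this bilinear map also has rank at most $3t$.

Let $P$ be the orthogonal projector onto the row space of $X\mapsto\Lambda(O_1XO_2)$. For Haar random $O_1,O_2$, we have $\mathbf EP=(\kappa/N)I$. For any subspace $\mathcal K$ of matrices, the rank of $P$ on $\mathcal K$ is at least $\operatorname{tr}(P\,\Pi_{\mathcal K})$. So some choice of $O_1,O_2$ has rank at least $(\kappa/N)\dim\mathcal K$ on $\mathcal K$.

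Apply this repeatedly to the common kernel of the maps chosen so far. Since $\kappa\ge cN$, the kernel is zero after $O(\log n)$ choices. Hence $(B,\Omega)\mapsto B\Omega$ has tensor rank $O(t\log n)$.

An antisymmetric $\Omega$ contains an arbitrary off-diagonal block of size $\lfloor d/2\rfloor\times\lfloor d/2\rfloor$. So this map computes the product of an $(n-d)\times\lfloor d/2\rfloor$ matrix with a square one. At most 18 such products give the product of an $n\times d$ matrix with a $d\times d$ matrix. Therefore $\mathsf R(n,d,d)=O(t\log n)$. ∎
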